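# A Short Proof of the Change Point Estimation Rate for High Dimensional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Zhang and Liu (2021) estimate a change point in a high dimensional Gaussian graphical model by minimizing a sum of $p$ node-wise lasso criteria. Their main theorem bounds the error by a multiple of $s\log(p)/T$, where $s$ is the overall sparsity and $T$ is the sample size. Its proof alternately improves a bound for the coefficients and a bound for the change point. In this article, we give a short, self-contained proof without iteration. We count the change point error as one more component of the lasso error and apply the basic inequality once. All probability estimates come from one elementary maximal inequality. The estimator, the rate and the admissible regularization parameters are unchanged, and several of the original conditions are not needed. The accompanying prediction and $\ell_1$ error bounds follow at the same time.

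**Keywords:** Change point estimation, Gaussian graphical models, Lasso, Maximal inequality, Neighborhood selection

## 1. Introduction

A Gaussian graphical model represents a network by the non-zero entries of a precision matrix. When the network is large and sparse, it can be estimated by a lasso regression of each node on the others (Meinshausen and Bühlmann (2006)). Networks observed over time may change abruptly, and the time of the change must then be estimated as well. Methods for this problem include those of Kolar and Xing (2012), Roy et al. (2017), and Bybee and Atchadé (2018).

In this article, we work in the setting of Liu, Zhang and Liu (2021), abbreviated as LZL. Let $X^t\sim N(0,\Sigma_t)$, $1\le t\le T$, be independent vectors of dimension $p\ge2$, with

$$\Sigma_t=\Sigma^{(1)}\mathbf 1\{t\le k_*\}+\Sigma^{(2)}\mathbf 1\{t>k_*\},\qquad k_*=\lfloor T\tau_*\rfloor. \tag{1}$$

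LZL estimate $\tau_*$ jointly with the node-wise regression coefficients. Their main result, Theorem 7, states that $|\hat\tau-\tau_*|$ is at most a multiple of $s\log(p)/T$ with high probability. Their Proposition 9 gives the corresponding bounds for the coefficients.

The only proof of this theorem known to us is the original one, which adapts the argument of Lee et al. (2016). It uses a uniform restricted eigenvalue proposition, an identifiability proposition and seven lemmas. Two of these lemmas are applied alternately, and five side conditions ensure that the iteration reaches the stated rate.

Our proof works with the single quantity

$$q^2=(\text{coefficient error})^2+(\text{jump size})^2\times(\text{fraction of misassigned observations}).$$

The triangle inequality bounds $q^2$ by the prediction loss, and the lasso basic inequality bounds the prediction loss by a multiple of $\lambda\sqrt s\,q$, where $\lambda$ is the regularization parameter. Both bounds have remainders that can be absorbed. Hence $q^2$ is of order at most $\lambda^2s$, which gives both rates at once. The argument needs no preliminary consistency result and no restricted eigenvalue bound on the stretch between $\hat\tau$ and $\tau_*$. It also makes no case distinction on the length of that stretch.

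Several ingredients come from earlier work. The closest arguments are those of Wang et al. (2021) and Rinaldo et al. (2021) for a group lasso refinement of regression change points. We owe to them the idea of reading the location error from one oracle inequality for the time-varying coefficients. Their results do not contain the present theorem. The bound of Rinaldo et al. (2021), for instance, concerns a different penalty, assumes errors independent of the design, and has $\log(p\vee T)$ in place of $\log p$.

The basic inequality is standard (Bickel et al. (2009)). So is entrywise control of the Gram matrix (van de Geer and Bühlmann (2009)), which Leonardi and Bühlmann (2016) used for change points, with a slower localization rate. Our maximal inequality combines the moment calculation of Laurent and Massart (2000) with the inequality of Ville (1939), in the manner of Howard et al. (2020). Maximal inequalities started at the change point appear in Bai (1994) and, for a different graphical model estimator, in Kaul et al. (2023).

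Section 2 recalls the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs are in the appendix.

## 2. Methodology

In this section, we write the model and the estimator of LZL in matrix form.

### 2.1 Notations

For a vector or matrix $W$, the symbols $|W|_1$, $|W|_2$ and $|W|_\infty$ denote entrywise norms, so $|W|_2$ is the Frobenius norm. The operator norm is $\|W\|_{\rm op}$. For an index set $J$, the matrix $W_J$ agrees with $W$ on $J$ and is zero elsewhere. An interval is a possibly empty set of consecutive integers in $\{1,\dots,T\}$. We write $\lambda$ and $s$ for the quantities $\lambda_T$ and $s_1$ of LZL.

### 2.2 Change point inference

For $i=1,2$, let $\Omega^{(i)}=(\Sigma^{(i)})^{-1}$ and $\Gamma^{(i)}=\operatorname{diag}(\Omega^{(i)})^{-1}\Omega^{(i)}$. Define $\Omega_t$ and $\Gamma_t$ as in (1), and put

$$\Theta=\mathbf I_p-\Gamma^{(2)},\qquad \Delta=\Gamma^{(2)}-\Gamma^{(1)},\qquad \epsilon^t=\Gamma_tX^t .$$

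The matrices $\Theta$ and $\Delta$ have zero diagonals, and their rows are the vectors $\tilde\theta^a$ and $\tilde\delta^a$ of LZL. The $p$ node-wise regressions become

$$X^t=\big(\Theta+\Delta\mathbf 1\{t\le k_*\}\big)X^t+\epsilon^t. \tag{2}$$

Since $\mathbb E\,\epsilon^t(X^t)^\top=\operatorname{diag}(\Omega_t)^{-1}$, the variable $\epsilon^t_a$ is independent of $X^t_j$ for $j\ne a$. Its variance is $1/(\Omega_t)_{aa}$. We collect the coefficients in the $p\times2p$ matrix $\beta=(\Theta,\Delta)$.

For $\beta'=(\Theta',\Delta')$ and an integer $k$, the weighted penalty is

$$N_k(\beta')=\sum_{a,j}\Big(d_j(T)|\Theta'_{aj}|+d_j(k)|\Delta'_{aj}|\Big),\qquad d_j(k)=\Big(\frac1T\sum_{t\le k}(X_j^t)^2\Big)^{1/2}. \tag{3}$$

Let $\hat\tau$ and $\hat\beta=(\hat\Theta,\hat\Delta)$ be any minimizer of

$$\frac1T\sum_{t=1}^T\Big|X^t-\big(\Theta'+\Delta'\mathbf 1\{t\le T\tau\}\big)X^t\Big|_2^2+\lambda N_{\lfloor T\tau\rfloor}(\beta') \tag{4}$$

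over $\tau\in[t_0,t_1]$ and all $\Theta',\Delta'$ with zero diagonals. For fixed $\tau$, the criterion separates over rows. Thus this is the estimator defined by equations (5)–(7) and Algorithm 1 of LZL.

With $\hat k=\lfloor T\hat\tau\rfloor$, the coefficient error at time $t$ and the prediction loss are

$$E_t=\hat\Theta+\hat\Delta\mathbf 1\{t\le\hat k\}-\Theta-\Delta\mathbf 1\{t\le k_*\},\qquad L=\frac1T\sum_{t=1}^T|E_tX^t|_2^2. \tag{5}$$

## 3. Theoretical results

Section 3.1 lists the assumptions, numbered as in LZL. Section 3.2 states one oracle inequality and deduces their theorem from it.

### 3.1 Basic assumptions

- **Assumption 1** (Non-degenerate condition): For $i=1,2$, the matrix $\Sigma^{(i)}$ has unit diagonal and eigenvalues in a fixed interval $[\underline\kappa,\overline\kappa]\subset(0,\infty)$. Moreover, $1/\Omega^{(i)}_{aa}\le\omega^2$ for all $a$, where $\omega>0$ is a constant.

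- **Assumption 2** (Parameter space condition): The matrix $\beta$ has at most $s$ non-zero entries, where $s\ge1$, and $|\beta|_\infty\le M_0$.

- **Assumption 3** (Signal strength): For a constant $\delta_*>0$ and $i=1,2$, we have $\operatorname{tr}(\Delta\Sigma^{(i)}\Delta^\top)>\delta_*$.

- **Assumption 4** (Search domain): The end points $t_0,t_1$ are fixed, and $0<t_0\le\tau_*\le t_1<1$.

- **Assumption 5** (Regularization parameter): $\lambda=A\omega\sqrt{\log(p)/T}$ with $A>0$.

Assumptions 1–3 are those of LZL. Their search domain is also a prespecified interval in $(0,1)$ containing $\tau_*$, and their constants depend on it. We omit their further restrictions (19)–(21) on this interval.

LZL also require $A>\max(A_1^*,A_2^*)/\mu$ for a fixed $\mu\in(0,1)$. Here $A_1^*=4K_1/K_2$ with constants $K_1>1$ and $0<K_2<t_0$; see their Sections C.4 and D.1. We keep this value of $A_1^*$. The constant $A_2^*$ will play no role.

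### 3.2 Main results

The following theorem controls all errors together. It does not use Assumption 3.

**Theorem 1** *Suppose Assumptions 1, 2, 4 and 5 hold, and fix $b\in(0,\sqrt{t_0})$. There are constants $c,M>0$, depending only on $\underline\kappa,\overline\kappa,\omega,M_0,t_0,t_1$ and $b$, with the following property. If $\lambda s\le c$, then with probability at least $1-6p^{2-A^2b^2/8}$,*

$$|\Delta|_2^2\,|\hat\tau-\tau_*|+|\hat\beta-\beta|_2^2+L+\lambda|\hat\beta-\beta|_1\le M\lambda^2s. \tag{6}$$

Adding the signal strength condition gives the main theorem of LZL and its companion proposition.

**Corollary 2** (Theorem 7 and Proposition 9 of LZL) *Suppose Assumptions 1–5 hold and $\lambda s|\Delta|_1\to0$ as $(p,T)\to\infty$. Let $\mu$ and $A_1^*$ be as above. Then, for all large $(p,T)$, with probability at least $1-6p^{2-2A^2\mu^2/(A_1^*)^2}$,*

$$|\hat\tau-\tau_*|\le M_1A\omega\frac{s\log p}{T},\qquad L\le M_2A\omega\frac{s\log p}{T},\qquad |\hat\beta-\beta|_1\le M_3A\omega\,s\sqrt{\frac{\log p}{T}},$$

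*where $M_1,M_2,M_3$ do not depend on $p$, $T$ or $s$.*

**Remark 3** *Corollary 2 contains the original statements in full. LZL additionally assume $\sum_a|\tilde\delta^a|_1^2=o(\sqrt{T/\log(pT)})$, and they subtract two more terms from the probability. One of these terms is $C_3(pT)^{-C_4}$, so any finitely many initial pairs $(p,T)$ are covered by enlarging their $C_3$. Theorem 1 also allows small jumps and $\Delta=0$. In the latter case it gives the $\ell_1$ bound behind their detection result, Theorem 5.*

**Remark 4** *The proof avoids two delicate steps of the original argument. Section D.5 of LZL treats $(\epsilon^t)^\top\Delta X^t$ as Gaussian conditionally on the sample, although $\epsilon^t$ is a function of $X^t$. We treat it as a quadratic form. Their Section D.7 applies to $\hat\beta$ an identifiability result stated for sparse, bounded coefficients. We need neither property of $\hat\beta$.*

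## 4. Conclusions

The rate $s\log(p)/T$ for the estimator of LZL follows from one application of the lasso basic inequality, once the location error is included in the error norm. That norm contains the square root of the location error, which explains why the change point converges at the square of the $\ell_2$ rate for the coefficients. The thresholding procedure of LZL for structure recovery takes the $\ell_1$ bound as its input and is not revisited here.

## Appendix

Section A fixes notations and Section B states two lemmas. Section C proves the main results, and Section D proves the lemmas. Apart from elementary facts, we quote only Ville's inequality: a non-negative supermartingale $(Z_m)$ with $Z_0=1$ satisfies $\mathbb P(\max_mZ_m\ge e^x)\le e^{-x}$ for every $x>0$.

## Appendix A. Notations

We write $y\lesssim z$ for $y\le Cz$, where $C$ may change between occurrences and depends only on $\underline\kappa,\overline\kappa,\omega,M_0,t_0,t_1$ and $b$. In particular, $C$ does not depend on $c$ or on the parameter $\eta$ below. Put

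$$\psi=|\Delta|_2,\qquad x=\frac{A^2b^2\log p}{8}=\frac{Tb^2\lambda^2}{8\omega^2}.$$

We may assume $x\ge1$, since otherwise Theorem 1 is vacuous. Together with Assumption 2, this gives

$$|\Delta|_1\le\sqrt s\,\psi,\qquad \psi\lesssim\sqrt s,\qquad 1/T\le x/T\lesssim\lambda^2. \tag{7}$$

For an interval $I$ and a $p\times p$ matrix $W$, let $\|W\|_I^2=T^{-1}\sum_{t\in I}|WX^t|_2^2$. For $0\le k\le T$, let $I_k=\{t:k\wedge k_*<t\le k\vee k_*\}$ be the observations misassigned by a split at $k$. Define $h_k=|k-k_*|/T$ and

$$\zeta_k=\frac1T\Big|\sum_{t\in I_k}(\epsilon^t)^\top\Delta X^t\Big|+\frac1T\Big|\sum_{t\in I_k}\big(|\Delta X^t|_2^2-\mathbb E|\Delta X^t|_2^2\big)\Big|.$$

## Appendix B. Useful lemmas

Lemma 5 says that a random walk of Gaussian quadratic forms stays below a straight line. It is proved in Section D.1.

**Lemma 5** *Let $\xi_1,\dots,\xi_n$ be independent. Suppose each is a quadratic form in a centered Gaussian vector, minus its mean, and has variance at most $\sigma^2$. For $0<u\le1/4$ and $x>0$, with probability at least $1-2e^{-x}$,*

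$$|\xi_1+\dots+\xi_m|\le\sigma\Big\{\Big(\frac u2+2u^2\Big)m+\frac xu\Big\}\qquad\text{for all }m\le n.$$

Lemma 6 applies this bound with two slopes and collects everything we need about the data. It is proved in Section D.2.

**Lemma 6** *Suppose Assumptions 1, 2 and 5 hold with $\lambda\le\omega/2$, and let $0<\eta\le1/4$. With probability at least $1-6p^2e^{-x}$, the following hold for all $0\le k\le T$, all $a\ne j$ and all intervals $I$:*

$$\frac2T\Big|\sum_{t\le k}\epsilon_a^tX_j^t\Big|\le b\lambda+C\lambda^2, \tag{8}$$

$$\frac1T\Big|\sum_{t\in I}\big(X^t(X^t)^\top-\Sigma_t\big)\Big|_\infty\lesssim\lambda, \tag{9}$$

$$\zeta_k+\zeta_k^2/\lambda\lesssim\eta\,h_k\psi^2+\lambda^2s/\eta. \tag{10}$$

## Appendix C. Proof of main results

### C.1 Proof of Theorem 1

**Proof** We work on the event of Lemma 6, with a constant $\eta$ chosen in Step 3. The rest of the argument is deterministic. Since $\lambda\le\lambda s\le c$ and $1/T\lesssim\lambda^2$, both $\lambda$ and $1/T$ can be made small by the choice of $c$. Put

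$$U=\hat\Theta-\Theta,\qquad V=\hat\Delta-\Delta,\qquad h=h_{\hat k},\qquad\zeta=\zeta_{\hat k},$$

$$r=|U|_1+|V|_1,\qquad q^2=|U|_2^2+|V|_2^2+h\psi^2.$$

By (5),

$$E_t=U+V\mathbf 1\{t\le\hat k\}+\Delta\big(\mathbf 1\{t\le\hat k\}-\mathbf 1\{t\le k_*\}\big). \tag{11}$$

Step 1 bounds $q$ in terms of $L$, Step 2 bounds $L$ in terms of $q$, and Step 3 combines the two.

**Step 1.** Apply (9) and Assumption 1 to each row of a matrix $W$ and sum over the rows. For every interval $I$, this gives

$$\underline\kappa\frac{|I|}{T}|W|_2^2-C\lambda|W|_1^2\le\|W\|_I^2\le\overline\kappa|W|_2^2+C\lambda|W|_1^2. \tag{12}$$

Let $I_-=\{t\le\hat k\wedge k_*\}$ and $I_+=\{t>\hat k\vee k_*\}$. By (11),

$$L=\|U+V\|_{I_-}^2+\|W\pm\Delta\|_{I_{\hat k}}^2+\|U\|_{I_+}^2,$$

where $W=U$ with the minus sign if $\hat k\le k_*$, and $W=U+V$ with the plus sign otherwise.

The outer intervals are long: $|I_-|\ge Tt_0-1\ge Tt_0/2$ and $|I_+|\ge T(1-t_1)$. The lower bound in (12) therefore yields

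$$|U+V|_2^2+|U|_2^2\lesssim L+\lambda r^2.$$

The same bound follows for $|V|_2^2$ and $|W|_2^2$. On the middle interval, we use $\mathbb E|\Delta X^t|_2^2\ge\underline\kappa\psi^2$, the triangle inequality and the upper bound in (12):

$$\underline\kappa h\psi^2-\zeta\le\|\Delta\|_{I_{\hat k}}^2\le2\|W\pm\Delta\|_{I_{\hat k}}^2+2\|W\|_{I_{\hat k}}^2\lesssim L+\lambda r^2.$$

Adding these bounds, we obtain

$$q^2\lesssim L+\lambda r^2+\zeta. \tag{13}$$

**Step 2.** The criterion (4) is no larger at $(\hat\tau,\hat\beta)$ than at $(\tau_*,\beta)$. By (2), the respective residuals are $\epsilon^t-E_tX^t$ and $\epsilon^t$. Expanding the square gives

$$L\le\frac2T\sum_{t=1}^T(\epsilon^t)^\top E_tX^t+\lambda\big\{N_{k_*}(\beta)-N_{\hat k}(\beta)\big\}+\lambda\big\{N_{\hat k}(\beta)-N_{\hat k}(\hat\beta)\big\}. \tag{14}$$

Since $U$ and $V$ have zero diagonals, (8) and (11) bound the first term by $(b\lambda+C\lambda^2)r+2\zeta$.

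For the other two terms, (9) and the unit variances give $|d_j(k)^2-k/T|\lesssim\lambda$ for all $j$ and $k$. Let $b'=(b+\sqrt{t_0})/2$. For small $c$, it follows that $b'\le d_j(k)\le2$ whenever $\lfloor Tt_0\rfloor\le k\le T$. Consequently,

$$|d_j(k_*)-d_j(\hat k)|\le\frac{|d_j(k_*)^2-d_j(\hat k)^2|}{2b'}\lesssim h+\lambda.$$

Using (7) and $h\psi\le\sqrt h\,\psi\le q$, we get

$$N_{k_*}(\beta)-N_{\hat k}(\beta)\lesssim(h+\lambda)|\Delta|_1\lesssim\sqrt s\,q+\lambda s.$$

Let $J$ be the support of $\beta$. The triangle inequality on $J$ and the Cauchy–Schwarz inequality give

$$N_{\hat k}(\beta)-N_{\hat k}(\hat\beta)\le2N_{\hat k}\big((\hat\beta-\beta)_J\big)-N_{\hat k}(\hat\beta-\beta)\le4\sqrt s\,q-b'r.$$

Insert the three bounds in (14) and move the terms in $r$ to the left. Their coefficient is $\lambda(b'-b-C\lambda)$, which is at least $\lambda(b'-b)/2$ for small $c$. Hence

$$L+\lambda r\lesssim\lambda\sqrt s\,q+\lambda^2s+\zeta. \tag{15}$$

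**Step 3.** Square the bound on $\lambda r$ in (15) and divide by $\lambda$. Since $\lambda s\le c\le1$,

$$\lambda r^2\lesssim cq^2+\lambda^2s+\zeta^2/\lambda.$$

Together with (13) and (15), this gives

$$q^2+L+\lambda r\lesssim cq^2+\lambda\sqrt s\,q+\lambda^2s+\zeta+\zeta^2/\lambda.$$

Now use (10), $h\psi^2\le q^2$ and $\lambda\sqrt s\,q\le\eta q^2+\lambda^2s/\eta$. For a constant $C_0\ge1$ independent of $c$ and $\eta$,

$$q^2+L+\lambda r\le C_0(c+\eta)q^2+C_0\lambda^2s/\eta.$$

Choose $\eta=1/(4C_0)$ and $c\le\eta$. The first term on the right is then at most $q^2/2$, so $q^2+L+\lambda r\lesssim\lambda^2s$. Finally, $|\hat\tau-\tau_*|\le h+1/T$, and $\psi^2/T\lesssim\lambda^2s$ by (7). This proves (6) with probability at least $1-6p^2e^{-x}=1-6p^{2-A^2b^2/8}$. ∎

### C.2 Proof of Corollary 2

**Proof** Assumption 3 gives $|\Delta|_1^2\ge\psi^2>\delta_*/\overline\kappa$. Hence $\lambda s|\Delta|_1\to0$ implies $\lambda s\le c$ for all large $(p,T)$. Apply Theorem 1 with

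$$b=4\mu/A_1^*=\mu K_2/K_1<\sqrt{t_0},$$

for which $A^2b^2/8=2A^2\mu^2/(A_1^*)^2$. The three bounds follow from (6) with $M_1=MA\omega\overline\kappa/\delta_*$, $M_2=MA\omega$ and $M_3=M$. ∎

## Appendix D. Proof of useful lemmas

### D.1 Proof of Lemma 5

**Proof** The case $\sigma=0$ is trivial, so by scaling we take $\sigma=1$. After diagonalization, each $\xi_t$ has the distribution of $\sum_i\alpha_i(g_i^2-1)$, where the $g_i$ are independent standard normal variables and $2\sum_i\alpha_i^2=\operatorname{Var}(\xi_t)\le1$. For $|w|\le u\le1/4$,

$$\log\mathbb Ee^{w(g_1^2-1)}=-w-\tfrac12\log(1-2w)=\sum_{l\ge2}\frac{(2w)^l}{2l}\le\frac{w^2}{1-2u}\le w^2(1+4u).$$

Taking $w=\pm u\alpha_i$ and summing over $i$ gives $\log\mathbb Ee^{\pm u\xi_t}\le u(u/2+2u^2)$. Thus, for either sign,

$$Z_m=\exp\big\{\pm u(\xi_1+\dots+\xi_m)-u(u/2+2u^2)m\big\}$$

is a non-negative supermartingale with $Z_0=1$. Applying Ville's inequality to both signs proves the lemma. ∎

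### D.2 Proof of Lemma 6

**Proof** Consider the following sequences, indexed by $t$:

$$\epsilon_a^tX_j^t\ \ (a\ne j),\qquad X_i^tX_j^t-(\Sigma_t)_{ij}\ \ (i\le j),\qquad(\epsilon^t)^\top\Delta X^t,\qquad|\Delta X^t|_2^2-\mathbb E|\Delta X^t|_2^2.$$

Each term is a centered quadratic form in $X^t$. For the third sequence, the mean is zero because $\Delta$ has zero diagonal.

The first two kinds have variances at most $\omega^2$ and $2$, respectively. For the last two, we use that for any matrix $B$,

$$\operatorname{Var}\big((X^t)^\top BX^t\big)=2\Big|\Sigma_t^{1/2}\frac{B+B^\top}{2}\Sigma_t^{1/2}\Big|_2^2\le2\overline\kappa^2|B|_2^2.$$

Here $B=\Gamma_t^\top\Delta$ or $B=\Delta^\top\Delta$. Assumption 1 gives $\|\Gamma_t\|_{\rm op}\le\omega^2/\underline\kappa$ and $\|\Delta\|_{\rm op}\le2\omega^2/\underline\kappa$, so both variances are at most $C\psi^2$.

First, apply Lemma 5 to every sequence, starting at $t=1$, with $u=b\lambda/(2\omega)\le1/4$. Since $x/u=Tu/2$, each partial sum has absolute value at most $T\sigma(u+2u^2)$. With $\sigma=\omega$, this is (8). A sum over an interval is a difference of two partial sums, so we also obtain (9) and $\zeta_k\lesssim\lambda\psi$. In particular,

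$$1+\zeta_k/\lambda\lesssim1+\psi. \tag{16}$$

If $\psi=0$, then $\zeta_k=0$ and (10) holds. Otherwise, apply Lemma 5 again to the last two sequences, now with $u=\eta\psi/(1+\psi)\le1/4$. Run each of them forward from $t=k_*+1$ and backward from $t=k_*$. Since $x/T\lesssim\lambda^2$, for all $k$ we have

$$\zeta_k\lesssim\psi\Big(uh_k+\frac{\lambda^2}{u}\Big)=\frac{\eta\,h_k\psi^2}{1+\psi}+\frac{(1+\psi)\lambda^2}{\eta}. \tag{17}$$

Multiplying (16) by (17) and using $(1+\psi)^2\lesssim s$ gives (10).

We have applied Lemma 5 at most $p(p-1)+p(p+1)/2+6\le3p^2$ times, so the total failure probability is at most $6p^2e^{-x}$. ∎
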